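# A locally minimax cutting-plane method for convex minimization without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function on a Hilbert space, with or without a minimum point. We attach a number $\Lambda$ to each nonempty strict level set lying at a positive distance $d$ from the starting point. A single algorithm, given only subgradient directions and a length $r\le d$, enters this set after $O(\Lambda+\log(d/r))$ calls. Conversely, a deterministic method fed with separating hyperplanes needs $\Omega(\Lambda)$ calls, even if it knows $f$ up to a rank-one change of variables within $1/2$ of the identity. The constants are absolute.

*AMS Subject Classification:* 65K05, 90C25, 90C60.

*Key words:* Nondifferentiable optimization, cutting planes, inscribed ellipsoids, oracle complexity, local minimax optimality.

## Introduction

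Correa and Lemaréchal [4] proved that proximal, bundle and subgradient methods converge when nothing is assumed about the level sets of the objective. On efficiency, they remarked that the prox-coefficient should be computed on line, and that a richer bundle should help. Once the assumptions are gone, however, there is no natural class over which to take a worst case. One must ask how many calls a *given* function requires, and whether one method can achieve this number for all functions.

We answer both questions for methods based on cuts. Start from the origin, and let $S=\{f<c\}$ with $\inf f<c<f(0)$. A *cut* at $x\notin S$ is the normal of a hyperplane through $x$ that leaves $S$ on its negative side. Set

$$\Lambda(S)=\inf\Big\{\frac{\|z\|^2}{\rho^2}+\sum_i(\alpha_i^2-1-\log\alpha_i^2)\Big\}.$$

The infimum runs over the ellipsoids in $\operatorname{cl}S$ with center $z$ and semi-axes $\rho\alpha_i$, all but finitely many $\alpha_i$ being equal to 1. We prove the following.

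(i) Algorithm 2.1 has one input, a length $r$. If $r\le d=\operatorname{dist}(0,S)$, it enters $S$ after at most $200\Lambda(S)+16\log(d/r)$ cuts. One run with subgradients does this for all such levels at once.

(ii) There is a unit vector $e$ with the following property. Tell a deterministic method the function $f$ and the level $c$, and give it cuts for $x\mapsto f(x-\langle e,x\rangle v)$, where only $v$ is hidden and $\|v\|\le1/2$. In the worst case it needs more than $\Lambda(S)/2200$ trial points.

(iii) The bound in (ii) also holds for deterministic methods using exact values and subgradients, if the objective may be any convex function with the perturbed level set. With other absolute constants, including the bound on $\|v\|$, it holds for randomized methods fed with cuts.

(iv) For functions that are Lipschitz for a weighted Euclidean seminorm, the algorithm is minimax optimal among deterministic methods with the usual exact oracle. This is up to an absolute factor and an additive logarithm, and the seminorm need not be known.

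Thus $\Lambda$ is the best guarantee expressible through a level set and stable under such changes of variables. We claim no optimality against methods that exploit smoothness or growth conditions.

The optimality results known to us for exact oracles concern prescribed classes. The bounds of order $(R/\rho)^2$ and $n\log(R/\rho)$, for a level set containing a ball of radius $\rho$ within distance $R$, go back to [10]; see [11] for the intermediate dimensions. Rates for bundle methods are in [6], and adaptation to unknown distance, growth or smoothness is treated in [2, 7]. For a given feasible set and a given set of subgradients, [1] proves general upper bounds, tight up to logarithmic factors in several geometries.

Our algorithm carries the method of inscribed ellipsoids [12, 8] to Hilbert space, with a Gaussian relative entropy in place of the volume. A subproblem of this form appears in classification [5], and spectral mistake bounds appear in [3]. The local minimax viewpoint was used for stochastic oracles in [14]. To our knowledge, (i), (ii) and their agreement for every level set are new.

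## 1. Basic results

Let $X\neq\{0\}$ be a real Hilbert space with closed unit ball $B$. Let $f:X\to\mathbb R$ be convex and continuous, and put $\bar f=\inf f\ge-\infty$. We write $\sigma_K$ for the support function of a set $K$, and $(b\otimes e)x=\langle e,x\rangle b$. Logarithms are natural.

A *target* is a nonempty open convex set $S$ at a distance $d(S)>0$ from the origin. A vector $\gamma$ is a cut for $S$ at $x$ if

$$\langle\gamma,y-x\rangle<0\quad\text{for all }y\in S. \tag{1.1}$$

For $S=\{f<c\}$ and $f(x)\ge c>\bar f$, every subgradient at $x$ is a cut. In fact, the cuts are exactly the positive multiples of the $\varepsilon$-subgradients with $\varepsilon=f(x)-c$. One inclusion is immediate. For the other, (1.1) says that $f\ge c$ on a half-space. A Lagrange multiplier $\lambda\ge0$ then gives $f\ge c+\lambda\langle\gamma,\cdot-x\rangle$, and $\lambda\neq0$ because $\bar f<c$. Cuts are therefore the approximate subgradients of [4], with their length forgotten.

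A *shape* is a positive definite self-adjoint operator $A$ such that $A-I$ has finite rank. With $\lambda_i$ its eigenvalues, set

$$\|g\|_A=\langle Ag,g\rangle^{1/2},\qquad J(A)=\operatorname{tr}(A-I)-\log\det A=\sum_i(\lambda_i-1-\log\lambda_i).$$

Each term is nonnegative, so every eigenvalue satisfies

$$-\log\lambda\le J(A)+1,\qquad \lambda\le2J(A)+2. \tag{1.2}$$

The ellipsoid $E(w,A)=w+A^{1/2}B$ lies in a closed convex set $K$ if and only if

$$\langle g,w\rangle+\|g\|_A\le\sigma_K(g)\quad\text{for all }g. \tag{1.3}$$

In this notation,

$$\Lambda(S)=\inf\{\|z\|^2/\rho^2+J(A):\ \rho>0,\ z+\rho A^{1/2}B\subset\operatorname{cl}S\}. \tag{1.4}$$

This number is finite because $S$ contains a ball. An ellipsoid in (1.4) misses the origin, so $\|z\|^2/\rho^2\ge\lambda_{\min}(A)$. Using (1.2) and $2\lambda-1-\log\lambda\ge\log2$, we obtain

$$-\log(\|z\|^2/\rho^2)\le J(A)+1,\qquad\Lambda(S)\ge\log2. \tag{1.5}$$

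Finally, for a closed convex set $K$ in any Hilbert space, put

$$F(w,A)=\|w\|^2+J(A),\qquad\Phi(K)=\inf\{F(w,A):E(w,A)\subset K\}\in[0,+\infty].$$

All our upper bounds come from the next inequality. The idea of interpolating between two inscribed ellipsoids is that of [12, 8].

**Lemma 1.1.** *Let $E(w,A)\subset K$, $a\ne0$ and $K'=K\cap\{y:\langle a,y-w\rangle\le0\}$. Then*

$$\Phi(K')+F(w,A)\ge2\Phi(K)+2\log\tfrac98. \tag{1.6}$$

**Proof.** Take any $E(w',A')\subset K'$ and set

$$\Delta=w'-w,\qquad\bar w=\tfrac12(w+w'),\qquad\bar F=\tfrac12[F(w,A)+F(w',A')].$$

It suffices to find an ellipsoid in $K$ with $F\le\bar F-\log\frac98$. Note that

$$\|\bar w\|^2+\tfrac14\|\Delta\|^2=\tfrac12(\|w\|^2+\|w'\|^2). \tag{1.7}$$

Let $L=A^{1/2}$ and $D=(L^{-1}A'L^{-1})^{1/2}$, so that $\|g\|_A=\|Lg\|$ and $\|g\|_{A'}=\|DLg\|$. The shapes $A_0=LDL$ and $A_1=\frac14L(I+D)^2L$ satisfy

$$A_0\preceq A_1\preceq\tfrac12(A+A'),\qquad\det A_0=(\det A\,\det A')^{1/2}. \tag{1.8}$$

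We distinguish two cases according to $q=\|a\|_{A'}/\|a\|_A$.

Suppose $q\le1/2$. Then one of the eigenvalues $\mu_i$ of $D$ is at most $1/2$, and

$$\frac{\det A_1}{\det A_0}=\prod_i\frac{(1+\mu_i)^2}{4\mu_i}\ge\frac98.$$

Since $\|g\|_{A_1}\le\frac12(\|g\|_A+\|g\|_{A'})$, (1.3) gives $E(\bar w,A_1)\subset K$. By (1.7) and (1.8), this ellipsoid is the one required.

Suppose $q>1/2$, and let $A_2=A_0+\frac14\Delta\otimes\Delta$. Take $g$ with $s:=\sigma_K(g)-\langle g,\bar w\rangle$ finite. Then $s\ge0$, and (1.3) gives

$$\|g\|_{A_0}^2=\langle Lg,DLg\rangle\le\|g\|_A\|g\|_{A'}\le\big(s+\tfrac12\langle g,\Delta\rangle\big)\big(s-\tfrac12\langle g,\Delta\rangle\big).$$

Hence $\|g\|_{A_2}\le s$, and $E(\bar w,A_2)\subset K$. The inclusion $E(w',A')\subset K'$ implies $\langle a,\Delta\rangle\le-\|a\|_{A'}$. By the Cauchy–Schwarz inequality,

$$\frac{\det A_2}{\det A_0}=1+\tfrac14\langle A_0^{-1}\Delta,\Delta\rangle\ge1+\frac{\langle a,\Delta\rangle^2}{4\|a\|_{A_0}^2}\ge1+\frac q4\ge\frac98.$$

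The additional trace $\frac14\|\Delta\|^2$ is exactly compensated in (1.7). With (1.8), we obtain $F(\bar w,A_2)\le\bar F-\log\frac98$. □

## 2. Convergence of the ellipsoid iteration

In (1.4), $\rho^2$ plays the role of a prox-coefficient and $A$ that of a metric. To compute both on line, we add a homogenizing variable and work with cones in $X\times\mathbb R$.

**Algorithm 2.1.** Choose $r>0$. Set $K_0=\{(u,\tau)\in X\times\mathbb R:\tau\ge0\}$ and $k=1$.

*Step 1.* If $K_{k-1}$ has empty interior, stop. Otherwise find $E(w_k,A_k)\subset K_{k-1}$ with

$$F(w_k,A_k)\le\Phi(K_{k-1})+\tfrac1{10}. \tag{2.1}$$

Write $w_k=(u_k,\tau_k)$ and set $x_k=ru_k/\tau_k$.

*Step 2.* Obtain a subgradient, or a cut, $\gamma_k$ at $x_k$. If $\gamma_k=0$, stop.

*Step 3.* Set $a_k=(r\gamma_k,-\langle\gamma_k,x_k\rangle)$ and $K_k=K_{k-1}\cap\{w:\langle a_k,w\rangle\le0\}$. Replace $k$ by $k+1$ and return to Step 1.

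Step 1 is well defined. A cone with interior contains a ball of radius 1, and $\tau_k>0$ because $w_k$ is interior to $K_0$. Put

$$P_k=\{y\in X:\langle\gamma_i,y-x_i\rangle\le0\text{ for }i=1,\dots,k\}.$$

**Proposition 2.2.** *Suppose that $k$ iterations have been completed and that $z+\rho A^{1/2}B\subset P_k$. Then $K_k$ has nonempty interior, and*

$$\frac k8\le5\,\frac{\|z\|^2+r^2}{\rho^2}+J(A)-1+2\log\frac\rho r. \tag{2.2}$$

**Proof.** We have $\langle a_i,w_i\rangle=0$. By (1.6) and (2.1), each iteration increases $\Phi$ by at least $2\log\frac98-\frac1{10}>\frac18$. Thus $\Phi(K_k)\ge k/8$.

The cone $K_k$ contains $(y,r)$ for all $y\in P_k$. Let $\hat z=(z,r)/\rho$. For $\lambda\ge1$ and $b\in B$,

$$\lambda\hat z+(A^{1/2}b,0)=\frac\lambda\rho\Big(z+\frac\rho\lambda A^{1/2}b,\ r\Big)\in K_k.$$

Define $L(b,s)=(A^{1/2}b,0)+s\hat z$. Taking $\lambda=2+s$ shows that $E(2\hat z,LL^*)\subset K_k$. Now $LL^*=(A\oplus0)+\hat z\otimes\hat z$, and $L$ is block triangular. Therefore

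$$\operatorname{tr}(LL^*-I)=\operatorname{tr}(A-I)+\|\hat z\|^2-1,\qquad\det LL^*=\frac{r^2}{\rho^2}\det A.$$

So $F(2\hat z,LL^*)$ equals the right-hand side of (2.2). □

**Theorem 2.3.** *Let $S$ be a target and $r\le d=d(S)$. Suppose that $\gamma_i$ is a cut for $S$ whenever $x_i\notin S$. Then Algorithm 2.1 reaches $S$, and the number $k$ of trial points that precede the first one in $S$ satisfies*

$$k\le200\,\Lambda(S)+16\log\frac dr. \tag{2.3}$$

**Proof.** As long as $x_1,\dots,x_k\notin S$, the cuts are nonzero and $\operatorname{cl}S\subset P_k$, so the algorithm does not stop.

Take an ellipsoid as in (1.4) and put $W=\|z\|^2/\rho^2$. Its center may be very far away. We contract it, with ratio $d/\|z\|\le1$, towards the point of $\operatorname{cl}S$ nearest to the origin. The new ellipsoid lies in $\operatorname{cl}S$ and has the same shape $A$. Its center has norm at most $2d$, and its radius is $d/\sqrt W$. By (2.2) and (1.5),

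$$\frac k8\le25W+J(A)-1-\log W+2\log\frac dr\le25W+2J(A)+2\log\frac dr.$$

Taking the infimum gives (2.3). □

**Corollary 2.4.** *Let $r>0$ be arbitrary and $\gamma_k\in\partial f(x_k)$. Then $\inf_kf(x_k)=\bar f$, whether the algorithm stops or not.*

**Proof.** Otherwise $f(x_k)\ge c>\bar f$ for every iterate. Then no $\gamma_k$ vanishes, and a fixed ball in $\{f<c\}$ lies in every $P_k$. The algorithm never stops, which contradicts (2.2). □

This requires neither a minimum point nor boundedness of $f$ on bounded sets.

**Example 2.5.** Let $f(x)=\frac1m\sum_{i=1}^m\log(1+\exp(-\langle b_i,x\rangle))$, where $\|b_i\|\le1$ and $\langle b_i,u\rangle\ge\mu>0$ for some unit vector $u$. Here $\bar f=0$ is not attained. If $\rho=\log(1/\varepsilon)\ge1$, then $f<\varepsilon$ on the ball with center $2\rho u/\mu$ and radius $\rho$. With $r=1$, (2.2) shows that this level is reached after at most $192\mu^{-2}+16\log\log(1/\varepsilon)$ calls.

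## 3. Implementable form

Step 1 is stated in a possibly infinite-dimensional space, but it involves only the span of the bundle. Put $a_0=(0,-1)$.

**Proposition 3.1.** *Let $V=\operatorname{span}\{a_0,\dots,a_{k-1}\}$. Then $\Phi(K_{k-1})$ is the value of the convex program*

$$\begin{aligned}&\text{minimize}&&\|w\|^2+\operatorname{tr}(M^2-I)-2\log\det M\\&\text{subject to}&&\langle a_i,w\rangle+\|Ma_i\|\le0,\quad i=0,\dots,k-1,\end{aligned} \tag{3.1}$$

*over $w\in V$ and positive definite self-adjoint $M:V\to V$.*

**Proof.** A feasible pair in (3.1) gives the ellipsoid $E(w,M^2\oplus I)\subset K_{k-1}$, with the same value.

Conversely, let $E(w,A)\subset K_{k-1}$. Project $w$ onto $V$, and let $A_V$ be the compression of $A$ to $V$. Neither operation changes $\langle a_i,w\rangle$ or $\|a_i\|_A$. Choose a finite-dimensional orthogonal sum $V\oplus V'$ containing the range of $A-I$. Fischer's inequality $\det A\le\det A_V\det A_{V'}$ gives

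$$J(A)\ge J(A_V)+J(A_{V'})\ge J(A_V).$$

So $M=A_V^{1/2}$ and the projected center are feasible, with no larger value. □

Problem (3.1) has $k$ constraints and $O(k^2)$ variables, and its data are the scalar products of the $a_i$. An absolute accuracy of $1/10$ suffices, whatever the accuracy wanted on $f$. If $M$ is frozen at $I$, the problem amounts to finding the shortest vector in the convex hull of the normalized $a_i$, as in conjugate subgradient methods [13].

**Remark 3.2.** The bundle may be compressed. Before Step 3, replace $K_{k-1}$ by any larger closed convex cone $K\subset K_0$ such that $\Phi(K)\ge F(w_k,A_k)-\frac1{20}$. Then (1.6) gives $\Phi(K_k)\ge F(w_k,A_k)+\frac18$, and Section 2 remains valid. In particular, when (3.1) is solved exactly, inactive cuts can be discarded.

## 4. Lower bounds

A *method* is a rule that chooses each trial point from the previous answers. It succeeds when a trial point lies in the target.

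A method that knows the target exactly succeeds at once, so something must be hidden from it. The first lemma identifies a direction along which to perturb.

**Lemma 4.1.** *For every target $S$ there is a unit vector $e$ such that $\langle e,y\rangle>0$ on $S$ and*

$$\Lambda(S)\le\langle e,z\rangle^2/\rho^2+J(A)\quad\text{whenever }z+\rho A^{1/2}B\subset\operatorname{cl}S. \tag{4.1}$$

**Proof.** Write $\Lambda=\Lambda(S)$. Let $j(w)$ be the infimum of $J(M^2)$ over shapes $M$ and numbers $\tau>0$ with $w+MB\subset\tau\operatorname{cl}S$. By (1.3), this constraint is convex in $(w,M,\tau)$, and $J(M^2)$ is convex in $M$. Hence $j$ is convex and proper.

By (1.4), $j(w)\ge\Lambda-\|w\|^2$. The right-hand side is concave and continuous, so the Hahn–Banach theorem places a continuous affine function $\alpha-2\langle p,w\rangle$ between the two. Taking $w=p$ shows that $\alpha\ge\Lambda+\|p\|^2$. Thus

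$$\Lambda\le j(w)+2\langle p,w\rangle-\|p\|^2\quad\text{for all }w.$$

If $y\in S$, then $j(\tau y)=0$ for large $\tau$, so $\langle p,y\rangle>0$. Set $e=p/\|p\|$. Since $2\langle p,w\rangle-\|p\|^2\le\langle e,w\rangle^2$, the choice $w=z/\rho$ gives (4.1). □

For a unit vector $e$ and a vector $v$ with $|\langle e,v\rangle|\le1/2$, define

$$T_vx=x-\langle e,x\rangle v,\qquad S_v=T_v^{-1}S.$$

If $S=\{f<c\}$, then $S_v=\{f\circ T_v<c\}$. We have $\langle e,T_vy\rangle=(1-\langle e,v\rangle)\langle e,y\rangle$. So, for the vector $e$ of Lemma 4.1,

$$\langle e,y\rangle>0\quad\text{for all }y\in S_v. \tag{4.2}$$

These perturbations do not make a target essentially harder:

**Lemma 4.2.** *For any target $S$, any unit vector $e$ and $\|v\|\le1/2$,*

$$\tfrac23d(S)\le d(S_v)\le2d(S),\qquad\Lambda(S_v)\le18\,\Lambda(S).$$

**Proof.** We have $L:=T_v^{-1}=I+b\otimes e$ with $b=v/(1-\langle e,v\rangle)$. Thus $\|b\|\le1$, $\|L\|\le2$, $\|T_v\|\le3/2$ and $\det L\ge2/3$. The bounds on the distance follow.

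The map $L$ sends an ellipsoid of (1.4) to the one with center $Lz$, radius $\rho$ and shape $LAL^*$. By (1.2),

$$\operatorname{tr}(LAL^*-A)=2\langle Ae,b\rangle+\langle Ae,e\rangle\|b\|^2\le6J(A)+6.$$

Therefore $J(LAL^*)\le7J(A)+7$ and $\Lambda(S_v)\le7\Lambda(S)+7$. Conclude with (1.5). □

The oracle will keep track of the values of $v$ that are still possible by means of a Gaussian measure. Fix $\theta>0$. Let $Q$ be a convex set with $Q=Q+V^\perp$ for some finite-dimensional subspace $V$. Let $\xi$ have law $N(0,\theta^2I)$ on $V$, and assume $\pi:=\mathbb P(\xi\in Q)>0$.

Denote by $m$ and $\theta^2A$ the mean and covariance of $\xi$ given $\xi\in Q$, with $A$ extended by the identity on $V^\perp$. Then $m\in Q$ and $A$ is a shape. Enlarging $V$ only adds independent coordinates, so $(\pi,m,A)$ depends on $Q$ alone.

**Lemma 4.3.** *We have*

$$\|m\|^2/\theta^2+J(A)\le2\log(1/\pi). \tag{4.3}$$

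*Moreover, for $g\ne0$ and*

$$\beta=\langle g,m\rangle-\tfrac19\theta\|g\|_A, \tag{4.4}$$

*the set $Q\cap\{v:\langle g,v\rangle\le\beta\}$ has probability at least $\pi/4$.*

**Proof.** Let $\mu_0$ be the law of $\xi$, let $\mu$ be the conditional law, and let $\mu_1=N(m,\theta^2A)$ on $V$. Relative entropy is nonnegative, so

$$\log\frac1\pi=\int\log\frac{d\mu}{d\mu_0}\,d\mu\ge\int\log\frac{d\mu_1}{d\mu_0}\,d\mu.$$

The last integrand is quadratic, and its integral is $\frac12(\|m\|^2/\theta^2+J(A))$. This proves (4.3).

Now take $V\ni g$. Under $\mu$, the variable $\langle g,\xi-m\rangle/(\theta\|g\|_A)$ has mean 0 and variance 1. Its density is log-concave, being a marginal of a log-concave density. Such a variable is nonpositive with probability at least $\exp(-1)$, and its density is at most 1 ([9], Lemmas 5.4 and 5.5). It is therefore at most $-\frac19$ with probability at least $\exp(-1)-\frac19>\frac14$. □

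**Theorem 4.4.** *Let $S$ be a target, with $e$ as in Lemma 4.1. Let $0<\delta\le1/2$, and let $N$ be an integer with $1\le N\le\delta^2\Lambda(S)/550$. The methods below may depend on $S$, $e$, $\delta$ and $N$.*

(i) *For every deterministic method fed with cuts, there are $v$ with $\|v\|\le\delta$ and cuts for $S_v$ such that the first $N$ trial points lie outside $S_v$.*

(ii) *For every deterministic method fed with exact values and subgradients, there are $v$ with $\|v\|\le\delta$, a Lipschitz convex function $h$ with $\{h<0\}=S_v$, and a choice of subgradients, such that $h\ge0$ at the first $N$ trial points.*

**Proof.** Set $\theta^2=\delta^2/(3N)$ and start with $Q=X$. Each answer will keep at least a quarter of the probability of $Q$. So $\pi\ge4^{-N}$ throughout, and (4.3) gives

$$\|m\|\le\delta,\qquad J(A)\le3N. \tag{4.5}$$

For each trial point $x$, we update $Q$ and construct an affine function $l$ such that

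$$l(x)\ge0,\qquad l<0\text{ on }S_v\quad\text{for all }v\in Q\text{ with }\|v\|\le\delta. \tag{4.6}$$

Put $s=\langle e,x\rangle$.

*Case $s>0$.* Consider the ellipsoid with center $z=x-sm$, radius $\rho=s\theta/9$ and shape $A$. By (4.5),

$$\frac{\langle e,z\rangle^2}{\rho^2}+J(A)=\frac{81(1-\langle e,m\rangle)^2}{\theta^2}+J(A)\le\frac{729}{4\theta^2}+3N<\frac{550N}{\delta^2}\le\Lambda(S). \tag{4.7}$$

By Lemma 4.1, this ellipsoid is not contained in $\operatorname{cl}S$. Hence some $g\ne0$ satisfies

$$\sigma_S(g)<\langle g,z\rangle+\rho\|g\|_A=\langle g,x\rangle-s\beta,$$

with $\beta$ as in (4.4). Intersect $Q$ with $\{v:\langle g,v\rangle\le\beta\}$, which keeps a quarter of the probability by Lemma 4.3. Set

$$l(y)=\langle g,y\rangle-\beta\langle e,y\rangle-\sigma_S(g). \tag{4.8}$$

Then $l(x)>0$. If $\langle g,v\rangle\le\beta$ and $y\in S_v$, then (4.2) and the openness of $S$ give

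$$l(y)\le\langle g,T_vy\rangle-\sigma_S(g)<0.$$

*Case $s=0$ and $x\notin\operatorname{cl}S$.* Keep $Q$. Choose $g$ with $\langle g,x\rangle>\sigma_S(g)$, and use (4.8) with $\beta=\|g\|$. The same computation gives (4.6), with $l(x)>0$.

*Remaining cases.* Keep $Q$ and take $l=-\langle e,\cdot\rangle$. Then (4.6) follows from (4.2).

Note that $l(x)=0$ occurs only when $s=0$ and $x\in\operatorname{cl}S$. In that event $T_vx=x$, so $x\in\operatorname{cl}S_v$ for every admissible $v$.

Let $l_k$ be the function constructed at $x_k$. To prove (i), answer with the slope of $l_k$, and at the end take for $v$ the final mean $m$. By (4.5) and (4.6), every answer is a cut for $S_v$, and no $x_k$ lies in $S_v$.

To prove (ii), choose numbers $\eta_k>0$ successively. At $x_k$, return the value

$$h_k=\max_{j\le k}\eta_jl_j(x_k)\ge0$$

and the slope of the first piece attaining it. We take $\eta_k$ so small that $\eta_kl_k(x_i)\le h_i$ for all $i<k$. This is clearly possible when $h_i>0$. When $h_i=0$, we have $l_i(x_i)=0$. Then $x_i\in\operatorname{cl}S_m$ for the current mean $m$, and $l_k(x_i)\le0$ by (4.6).

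At the end, take again $v=m$. Fix $y_0\in S_v$, and let $q(y)+1$ be the gauge of $S_v-y_0$ evaluated at $y-y_0$. Then $q$ is convex and Lipschitz, $\{q<0\}=S_v$, and $q\le0$ on $\operatorname{cl}S_v$. As above, some $\eta>0$ satisfies $\eta q(x_i)\le h_i$ for all $i$. The function

$$h=\max\{\eta q,\ \eta_1l_1,\dots,\eta_Nl_N\}$$

agrees with all the answers, and $\{h<0\}=S_v$. □

We can now compare the two bounds. Let $N^*(S)$ be the least number of trial points within which some deterministic method is sure to reach $S_v$, for all $\|v\|\le1/2$ and all choices of cuts. Here $e$ is as in Lemma 4.1, and the method is designed with full knowledge of $S$ and $e$.

**Corollary 4.5.** *For every target $S$ in every Hilbert space,*

$$\frac{\Lambda(S)}{2200}<N^*(S)\le3630\,\Lambda(S).$$

*If $r\le d(S)$, Algorithm 2.1 reaches $S$ after at most $440000\,N^*(S)+16\log(d(S)/r)$ cuts.*

**Proof.** The first inequality follows from Theorem 4.4(i) with $\delta=1/2$, and is trivial if $\Lambda(S)<2200$. For the second, run the algorithm with $r=\frac23d(S)$. By Theorem 2.3 and Lemma 4.2, it needs at most $1+3600\Lambda(S)+16\log3$ trial points. By (1.5), this is at most $3630\Lambda(S)$. The last assertion follows from (2.3). □

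We have not tried to optimize the constants. In Theorem 4.4, $v$ depends on the run. Against randomized methods it must be drawn in advance, which we achieve by allowing a larger distortion.

**Proposition 4.6.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $S$ be a target with $\Lambda(S)\ge C_0$. Then there are a unit vector $e$, a random vector $v$ with $\|v\|\le C_0$ and $|\langle e,v\rangle|\le1/2$, and a rule for choosing cuts for $S_v$ from $v$ and the trial points so far, such that every randomized method misses $S_v$ at its first $\lfloor c_0\Lambda(S)\rfloor$ trial points with probability at least $1/2$.*

**Proof.** We first reduce to a polyhedron. Apply Theorem 4.4(i), with $\delta=1/2$ and $N_0=\lfloor\Lambda(S)/2200\rfloor$, to Algorithm 2.1 with $r=\frac23d(S)$. This yields a vector $v_0$ and $N_0$ open half-spaces containing $S_{v_0}$. Add an open half-space that contains $S_{v_0}$ and has the same distance from the origin, and call the intersection $P'$.

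The run is also a valid run for the target $P'$. Put $P=T_{v_0}P'\supset S$ and $\Lambda'=\Lambda(P)$. Theorem 2.3 and Lemma 4.2 give, as in Corollary 4.5,

$$\Lambda(S)/2200<N_0+1\le3630\,\Lambda'.$$

The span $V$ of the normals of $P$ has dimension at most $3630\Lambda'$. By taking $C_0$ large, we may assume $\Lambda'\ge6400$.

From now on, $e$ is the vector of Lemma 4.1 for $P$. It lies in $V$, since $\langle e,\cdot\rangle$ is positive on $P=P+V^\perp$. Set

$$\theta^2=400/\Lambda',\qquad N=\lfloor\Lambda'/100\rfloor,\qquad M=16N.$$

Draw $v$ from $N(0,\theta^2I)$ on $V$, conditioned on $\|v\|^2\le4\theta^2\dim V$ and $|\langle e,v\rangle|\le1/2$. These conditions bound $\|v\|$ by an absolute constant. They define a convex subset of $V$ of probability at least $1/2$, by Markov's inequality. Its sum with $V^\perp$ is the initial $Q$.

At a trial point with $\langle e,x\rangle\le0$, the oracle returns $-e$. Otherwise it constructs $g$ and $\beta$ as in Theorem 4.4, with $P$ in place of $S$ and with $g$ the first suitable normal of $P$. It then *tests* whether $\langle g,v\rangle\le\beta$, and intersects $Q$ with the outcome. If the test succeeds, it returns the slope of (4.8), which is a cut for $P_v\supset S_v$. If the test fails, it starts again at the same $x$.

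The oracle abandons this rule, and answers arbitrarily, if it needs a test when $M$ tests have already been made or when $\pi<2^{-M-3}$. Until then, (4.3) gives

$$J(A)\le2(M+3)\log2\le\Lambda'/2.$$

Also $|\langle e,m\rangle|\le1/2$ and $729/(4\theta^2)<\Lambda'/2$. So the left-hand side of (4.7) is below $\Lambda'$, and $g$ exists.

Fix the random choices of the method. The tests made during its first $N$ calls form a binary tree with at most $2^M$ leaves. The probability of ending at a leaf with $\pi<2^{-M-3}$ is at most $2\cdot2^M2^{-M-3}=1/4$.

Each test succeeds with conditional probability at least $1/4$, by Lemma 4.3, and there are at most $N$ successes. The expected number of tests is therefore at most $4N$, and $M$ tests occur with probability at most $1/4$. With probability at least $1/2$, all $N$ trial points thus receive a cut. □

**Remark 4.7.** Some additive term is needed in (2.3). The intervals $]2^j,2^{j+1}[$, $0\le j<2^k$, are disjoint targets in $\mathbb R$ with the same $\Lambda$. With cuts $\pm1$, the first $k$ trial points of a deterministic method range over at most $2^k-1$ values, so one interval is missed. A term of order $\log\log(d/r)$ is thus unavoidable. We do not close the gap between this and $\log(d/r)$.

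## 5. Lipschitz functions

We finally return to the usual model, with exact values and subgradients and a prescribed accuracy. Let $X$ be separable, with coordinates $x^i$ in an orthonormal basis. Let $M_1\ge M_2\ge\dots\ge0$, with $M_i=0$ for $i>\dim X$. Consider the convex functions satisfying

$$|f(x)-f(y)|\le\Big(\sum_iM_i^2(x^i-y^i)^2\Big)^{1/2}. \tag{5.1}$$

Call $x$ an $\varepsilon$-solution if $f(x)\le\min_{RB}f+\varepsilon$. Assume $0<14\varepsilon\le M_1R$. Let $n$ be the largest index with $M_nR\ge14\varepsilon\sqrt n$, and set

$$\nu=\sum_{i=1}^n\log\frac{M_iR}{7\varepsilon\sqrt n}\ \ge\ n\log2.$$

**Theorem 5.1.** (i) *Let $f$ satisfy* (5.1) *and let $r\le R$. Then Algorithm 2.1, run with subgradients, produces an $\varepsilon$-solution after at most $46000\,\nu+16\log(R/r)$ calls.*

(ii) *Let $N<\nu/\log8$. For every deterministic method fed with exact values and subgradients, there are a convex function satisfying* (5.1) *and a choice of subgradients such that none of the first $N$ trial points is an $\varepsilon$-solution.*

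**Proof.** (i) Let $z$ minimize $f$ on $RB$, and put $\rho=R/(14\sqrt{n+1})$. Consider the ellipsoid with center $z$ and semi-axes $\min\{\rho,\varepsilon/M_i\}$. These equal $\rho$ for $i>n$, and its shape satisfies $J(A)\le2\nu$.

By (5.1), $f\le f(z)+\varepsilon$ on this ellipsoid. It therefore lies in $P_k$ as long as no $\varepsilon$-solution has been found. Then (2.2) gives

$$k/8\le1960(n+1)+2\nu+2\log(R/r),$$

and $n+1\le2\nu/\log2$.

(ii) We adapt the nested construction of Nemirovski and Yudin [10]. For finite strings $s$ of signs, define

$$\psi_\emptyset(t)=|t|+\tfrac27,\qquad\psi_{\pm s}(t)=\max\{\tfrac27\mp t,\ \tfrac18\psi_s(4t\mp2)\}.$$

The following properties hold by induction on the length $|s|$.

(a) $\psi_s$ is convex and 1-Lipschitz. It is the maximum of $|s|$ affine pieces and one V-shaped piece.

(b) Appending a sign to $s$ does not increase $\psi_s$ and keeps its affine pieces. It turns one branch of the V, chosen at will, into a new affine piece. The initial case uses $\frac18\psi_\emptyset(4t\mp2)\le\frac12|t|+\frac27$.

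(c) $\min\psi_s=\frac27\,8^{-|s|}$, and the minimum is attained in $[-\frac23,\frac23]$. Indeed, the second term of $\psi_{\pm s}$ is minimized at a point with $\pm t\in[\frac13,\frac23]$, where the first term is negative.

Put $b_i=M_iR/\sqrt n$ and

$$f(x)=\max_{i\le n}\,b_i\,\psi_{s_i}(\sqrt n\,x^i/R).$$

This function satisfies (5.1). Its minimum is $\max_i\frac27b_i8^{-|s_i|}$, attained in $RB$.

Start with empty strings. At each trial point, append at most one sign so that the current value of $f$ there is attained by an affine piece. Return this value and the slope of that piece. By (b), the answer remains correct after all later extensions.

After $N<\nu/\log8$ calls, some index $i$ has $8^{|s_i|}<b_i/(7\varepsilon)$. The current minimum then exceeds $2\varepsilon$, and so do all the returned values. Now extend the strings until the minimum is at most $\varepsilon$. □

For equal weights $M_i=M$ in infinite dimension, $\nu$ is of order $(MR/\varepsilon)^2$, which is the subgradient rate. In dimension $m$, it is of order $m\log(1+M^2R^2/(m\varepsilon^2))$, which includes the cutting-plane rate. For $M_i=Mi^{-\alpha}$ with fixed $\alpha>0$, it is of order $(MR/\varepsilon)^{2/(1+2\alpha)}$. Up to the additive logarithm, Algorithm 2.1 attains each of these without knowing the basis, the weights, $R$ or $\varepsilon$.
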